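\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{On rescaling and convex Lyapunov functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a continuous vector field $F$ on $\R^n$ renders the origin globally asymptotically stable and has a smooth convex Lyapunov function $V$. Jongeneel and Schwan proved that this stability persists along the line segment from $F$ to $x\mapsto -x$. Their proof is a reduction to Lyapunov's global stability theorem. We give a direct proof, which consists of applying the inequality $rV(x)\leq V(rx)$, $r\geq 1$, twice. The result is one explicit bound on solutions, from which forward completeness, stability and attractivity are read off together. Except at the end point $F$, where stability is a hypothesis, the argument needs neither strict decrease nor smoothness of $V$.
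\end{abstract}

\section{Introduction}
Multiplying by an exponential is among the oldest ways to remove a damping term from a differential equation. In this note we use it to simplify the proof of a result on deformations of stable systems.

The background is a question of Conley~\cite[p.~83]{Conley} on when dynamical systems that behave alike can be joined by a path of systems that all behave that way. For globally asymptotically stable (GAS) equilibria with a \textit{convex} Lyapunov function, Jongeneel \& Schwan~\cite[Thm.~III.1]{JS} found an explicit path: the straight line to $\dot x=-x$.

Later work removes convexity by using other paths. Jongeneel~\cite{Jon} constructs homotopies of semiflows. Kvalheim~\cite{Kva} shows that the space of $C^r$ GAS vector fields on $\R^n$ is path-connected for $r\geq 1$ and $n\neq 4,5$; for hyperbolic equilibria see also~\cite{JonMorse}. These results use topological tools and do not yield the straight line, which can lose stability if there is no convex Lyapunov function~\cite[Ex.~III.3]{JS}. The only proof of the straight-line theorem known to us is the original one.

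That proof is brief on the page. It checks that $V$ is a strict Lyapunov function for each vector field on the line, and leaves the dynamics to Lyapunov's global theorem, also known as the Barbashin--Krasovskii theorem~\cite[Thms.~4.1--4.2]{Khalil}. Our simplification is to remove this second stage. The proof below goes from the definition of convexity to the definition of GAS in two estimates, and neither quotes nor reproves a stability theorem. Remark~\ref{rem:compare} compares the two arguments and credits the ingredients.

After fixing definitions, we prove the theorem in Section~\ref{sec:cvx} and then treat compact convex sets and geodesic convexity. Section~\ref{sec:cont} joins two given vector fields and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textit{\textbf{Notation:}} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $C^r(U;W)$ for the $C^r$ maps from $U$ to $W$.

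\subsection{Dynamical systems}
Let $X$ be a continuous vector field on an open set $U\subseteq\R^n$. By a \textit{\textbf{solution}} we mean a $C^1$ curve $\xi:[0,T)\to U$ with $\dot\xi=X(\xi)$ that cannot be extended to the right. We use two basic facts~\cite[Ch.~II]{Hartman}: at least one solution starts at each point, and a solution that stays in a compact subset of $U$ has $T=+\infty$. Solutions are not assumed to be unique.

\subsection{Stability}
A non-empty compact set $A\subset U$ is \textit{\textbf{GAS}} under $X$ when all solutions have $T=+\infty$ and, for every neighbourhood $W$ of $A$,
\begin{enumerate}[(s-i)]
\item all solutions that start close enough to $A$ remain in $W$;
\item every solution lies in $W$ from some time on.
\end{enumerate}
If $A=\{0\}$ and $X$ has unique solutions and generates a flow, as assumed in~\cite{JS}, this is the definition used there.

As in~\cite{JS}, a \textit{\textbf{Lyapunov function}} for $F\in C^0(\R^n;\R^n)$ is a $V\in C^\infty(\R^n;\R_{\geq0})$ such that
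\begin{enumerate}[(V-i)]
\item $V^{-1}(0)=\{0\}$;
\item $\langle\nabla V(x),F(x)\rangle<0$ whenever $x\neq0$;
\item the sublevel sets of $V$ are compact (equivalently, $V$ is radially unbounded).
\end{enumerate}
The gradient vanishes at a minimizer, so $\langle\nabla V,F\rangle\leq 0$ holds everywhere.

\section{On convexity}\label{sec:cvx}
Let $V$ be convex with $V(0)=0$. Writing $x=\tfrac1r(rx)+(1-\tfrac1r)0$ gives
\begin{equation}\label{equ:ray}
rV(x)\leq V(rx)\qquad\forall x\in\R^n,\ \forall r\geq1.
\end{equation}
The main proof uses no other consequence of convexity.

\subsection{Convex Lyapunov functions}

\begin{theorem}[Convex Lyapunov functions (Jongeneel, Schwan)]\label{thm:main}
Assume that $0$ is GAS under $F\in C^0(\R^n;\R^n)$ and that $F$ has a convex Lyapunov function $V$. Then $0$ is GAS under every vector field of the straight-line homotopy
\[
H(s,x)=sF(x)-(1-s)x,\qquad s\in[0,1].
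\]
\end{theorem}

\begin{proof}
The case $s=1$ is a hypothesis, so let $\lambda:=1-s>0$ and let $\xi$ be a solution of $\dot\xi+\lambda\xi=sF(\xi)$. By~\eqref{equ:ray},
\begin{equation}\label{equ:rescale}
e^{\lambda h}V(\xi(t+h))\leq V\big(e^{\lambda h}\xi(t+h)\big)
\end{equation}
for small $h\geq0$, with equality at $h=0$. Comparing right derivatives at $h=0$ gives
\[
\tfrac{\mathrm d}{\mathrm dt}V(\xi)+\lambda V(\xi)\leq\langle\nabla V(\xi),sF(\xi)\rangle\leq0,
\]
so $e^{\lambda t}V(\xi(t))$ is non-increasing.

Given $\varepsilon>0$, let $m>0$ be the minimum of $V$ on the sphere $\|x\|=\varepsilon$. By~\eqref{equ:ray} again, $V(x)\geq m\|x\|/\varepsilon$ when $\|x\|\geq\varepsilon$. Hence
\begin{equation}\label{equ:bound}
\|\xi(t)\|\leq\varepsilon\max\big\{1,\ e^{-\lambda t}V(\xi(0))/m\big\}.
\end{equation}
Thus $\xi$ is bounded, so it exists for all $t\geq0$. It satisfies $\|\xi(t)\|\leq\varepsilon$ for all large $t$, which is (s-ii). It does so for all $t\geq 0$ if it starts in the neighbourhood $\{V<m\}$ of $0$, which is (s-i).
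\end{proof}

\begin{remark}[Comparison and credit]\label{rem:compare}
Written out in full, the proof in~\cite{JS} has four steps, the last three of which make up Lyapunov's global theorem.
\begin{enumerate}[(a)]
\item The gradient inequality for convex functions and (V-ii) give $\langle\nabla V,H(s,\cdot)\rangle<0$ away from $0$.
\item Property (V-iii) keeps solutions bounded.
\item Small sublevel sets trap solutions near $0$.
\item The function $V(\xi(t))$ decreases to a limit $c$. If $c>0$, then $\xi$ stays in a compact shell. By continuity and strictness, $\langle\nabla V,H(s,\cdot)\rangle$ has a negative maximum on that shell, so $V(\xi(t))\to-\infty$, a contradiction.
\end{enumerate}
In the proof above, the limit, the shell and the contradiction of step (d) are gone, and the conclusions of (b)--(d) are all contained in~\eqref{equ:bound}. Neither (V-iii) nor the strictness in (V-ii) is used.

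The ingredients are classical. Inequality~\eqref{equ:ray} is \textit{star-convexity} in the sense of Nesterov \& Polyak~\cite{NP}. Its infinitesimal form $\langle\nabla V(x),-x\rangle\leq-V(x)$ already appears in the proof in~\cite{JS}, where only the sign is retained. Keeping the right-hand side is a second way to obtain the decay of $V$, and decay estimates of that kind are familiar from best-response dynamics~\cite{HS}. Our second use of~\eqref{equ:ray} is the usual argument that a positive definite convex function is radially unbounded, \textit{cf.}~\cite[Lem.~4.1]{AJ}.
\end{remark}

Since~\eqref{equ:rescale} contains no derivative, the same proof works under weaker assumptions.

\begin{corollary}[Weak and nonsmooth Lyapunov functions]\label{cor:weak}
Let $F\in C^0(\R^n;\R^n)$. Let $V:\R^n\to\R_{\geq0}$ be locally Lipschitz and satisfy \textup{(V-i)}, \eqref{equ:ray} and
\[
\limsup_{h\downarrow0}\frac{V(x+hF(x))-V(x)}{h}\leq0\qquad\forall x\in\R^n.
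\]
Then, for every $s\in[0,1)$, the bound~\eqref{equ:bound} holds and $0$ is GAS under $H(s,\cdot)$.
\end{corollary}

\begin{proof}
With $x=\xi(t)$ we have $e^{\lambda h}\xi(t+h)=x+hsF(x)+o(h)$. As $V$ is locally Lipschitz, the right-hand side of~\eqref{equ:rescale} is $V(x+hsF(x))+o(h)\leq V(x)+o(h)$. So the continuous function $e^{\lambda t}V(\xi(t))$ has a non-positive upper right Dini derivative everywhere, and is therefore non-increasing. The rest of the proof is unchanged.
\end{proof}

Convex functions on $\R^n$ are locally Lipschitz, so $V$ may be, for instance, a polyhedral norm. The value $s=1$ has to be excluded here, as $F\equiv0$ shows.

\subsection{On compact convex sets}
Two variants of Theorem~\ref{thm:main} are given in~\cite{JS}, in which $-x$ is replaced by a nonlinear vector field $G$. Scalar rescaling no longer removes that term, so here we start from the same gradient inequality as~\cite{JS}. Again, no stability theorem is needed.

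Let $U\subseteq\R^n$ be open and let $A\subset U$ be non-empty and compact. A Lyapunov function for $F\in C^0(U;\R^n)$ and $A$ is a $V\in C^\infty(U;\R_{\geq0})$ with compact sublevel sets, $V^{-1}(0)=A$ and $\langle\nabla V,F\rangle<0$ on $U\setminus A$. As before, $\langle\nabla V,F\rangle\leq0$ on all of $U$.

\begin{proposition}[Convexity along curves]\label{prop:curves}
Let $A$ be GAS under $F$, with a Lyapunov function $V$, and let $G\in C^0(U;\R^n)$. Assume that for each $x\in U$ there is a differentiable curve $\gamma:[0,1]\to U$ such that $\gamma(0)=x$, $\dot\gamma(0)=G(x)$, $\gamma(1)\in A$ and $V\circ\gamma$ is convex. Then $A$ is GAS under $sF+(1-s)G$ for all $s\in[0,1]$.
\end{proposition}

\begin{proof}
Again we may take $\lambda:=1-s>0$. Differentiating $V(\gamma(\tau))\leq(1-\tau)V(x)$ at $\tau=0$, where equality holds, gives $\langle\nabla V,G\rangle\leq-V$. Hence every solution satisfies $\tfrac{\mathrm d}{\mathrm dt}V(\xi)\leq-\lambda V(\xi)$, so $V(\xi(t))\leq e^{-\lambda t}V(\xi(0))$. In particular, $\xi$ stays in a compact set and exists for all $t\geq0$.

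Let $W$ be an open neighbourhood of $A$. Since $V$ is positive on the compact set $\{V\leq1\}\setminus W$, there is an $m\in(0,1]$ with $\{V<m\}\subseteq W$. So $\xi(t)\in W$ whenever $e^{-\lambda t}V(\xi(0))<m$, which gives both (s-i) and (s-ii).
\end{proof}

For convex $A$, let $\Pi_A(x)$ be the point of $A$ nearest to $x$. The map $\Pi_A$ is $1$-Lipschitz, and we recover the first variant.

\begin{corollary}[Compact convex sets (Jongeneel, Schwan)]
If a compact convex set $A$ is GAS under $F\in C^0(\R^n;\R^n)$, with a convex Lyapunov function, then $A$ is GAS under $x\mapsto sF(x)+(1-s)(\Pi_A(x)-x)$ for all $s\in[0,1]$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:curves} with $\gamma(\tau)=x+\tau(\Pi_A(x)-x)$.
\end{proof}

\subsection{Geodesic convexity}
Let $g$ be a smooth Riemannian metric on $\R^n$. Following~\cite{JS}, an open set $U\ni0$ is \textit{$g$-convex} if any two of its points are joined by exactly one geodesic $[0,1]\to U$, and a function on $U$ is \textit{$g$-convex} if it is convex along these geodesics. We write $\mathrm{Exp}_x^{-1}(0)$ for the initial velocity of the geodesic in $U$ from $x$ to $0$. Properness of a Lyapunov function on $U$, which is left implicit in~\cite{JS}, is understood as above: its sublevel sets are compact.

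\begin{corollary}[Geodesically convex Lyapunov functions (Jongeneel, Schwan)]
Let $U\ni 0$ be open and $g$-convex. If $0$ is GAS under $F\in C^0(U;\R^n)$, with a $g$-convex Lyapunov function, then $0$ is GAS under $x\mapsto sF(x)+(1-s)\mathrm{Exp}_x^{-1}(0)$ for all $s\in[0,1]$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:curves} with $\gamma$ the geodesic from $x$ to $0$. It remains to check that $G(x):=\mathrm{Exp}_x^{-1}(0)$ is continuous. The set $D$ of all $v$ such that $\mathrm{Exp}_0(\tau v)$ is defined and lies in $U$ for all $\tau\in[0,1]$ is open. By $g$-convexity, $\mathrm{Exp}_0:D\to U$ is a bijection. A continuous injection from an open subset of $\R^n$ to $\R^n$ is an open map (invariance of domain), so the inverse $x\mapsto v(x)$ is continuous. Reversing the geodesic gives $G(x)=-\mathrm d(\mathrm{Exp}_0)_{v(x)}[v(x)]$, which is continuous too.
\end{proof}

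\section{On continuation}\label{sec:cont}
The end point $x\mapsto-x$ does not depend on $F$ or $V$. As observed in~\cite{JS}, two systems can therefore be joined even if they have no Lyapunov function in common.

\begin{corollary}[Joining two vector fields (Jongeneel, Schwan)]
Let $0$ be GAS under $F_0,F_1\in C^0(\R^n;\R^n)$, each with a convex Lyapunov function of its own. Then $F_0$ and $F_1$ are homotopic through continuous vector fields under which $0$ is GAS.
\end{corollary}

\begin{proof}
Let $H_0$ and $H_1$ be the homotopies of Theorem~\ref{thm:main}. Use $H_0(1-2s,x)$ for $s\leq\tfrac12$ and $H_1(2s-1,x)$ for $s\geq\tfrac12$. Both equal $-x$ at $s=\tfrac12$.
\end{proof}

The same concatenation works for a fixed compact convex set $A$, and for a fixed pair $(U,g)$.

\section{Conclusion and future work}\label{sec:concl}
The straight-line theorem of~\cite{JS} follows from two uses of inequality~\eqref{equ:ray}. The first turns the damping term into exponential decay of $V$, and the second turns that decay into a bound on the state. The constant $m$ in~\eqref{equ:bound} depends on $\varepsilon$, so we do not claim exponential decay of $\|\xi(t)\|$ itself. Finding the best rate in norm that convexity alone guarantees is a natural next step.

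\end{document}
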